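# Lower Bounds for the Conjugate Gradient Method in Round-to-Nearest Arithmetic, with Application to Least Squares SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract**

*This paper proves lower bounds for the textbook conjugate gradient (CG) method in $t$-bit round-to-nearest arithmetic, with row sums taken from left to right and no overflow or underflow. The rounding errors are the ones that actually occur; they are neither random nor chosen by an adversary. Let $t$ be at least a large constant times the logarithm of the problem parameters. For any prescribed separated eigenvalues we construct a symmetric matrix on which CG does essentially no better than polynomials that are small on tiny intervals around them. This is a converse to Greenbaum's upper bound. It gives systems with condition number of order $\kappa$ and only $O(t\log^2\kappa)$ distinct eigenvalues on which CG needs the full $\Theta(\sqrt\kappa\log(1/\epsilon))$ iterations. For kernel ridge regression with $m$ examples, a bounded kernel, suitable fixed regularization and accuracy, and polylogarithmic $t$, the worst-case cost of CG is $m^{5/2}$ kernel evaluations up to logarithmic factors. Exact CG needs only $O(m^{7/3})$, and floating point SMO needs $O(m^2)$.*

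## 1 Introduction

Training a least squares SVM amounts to solving a linear system with the kernel matrix. Suykens et al. (1999) used the CG method for this. Keerthi and Shevade (2003) proposed an SMO algorithm instead and measured how the two costs grow with the number of examples $m$. On two datasets they found exponents 2.017 and 2.006 for SMO, against 2.385 and 2.496 for CG.

The CG exponents are curious. A bounded kernel matrix has trace $O(m)$. For fixed regularization and accuracy, exact CG therefore needs only $O(m^{1/3})$ iterations (Axelsson and Lindskog, 1986; Spielman and Woo, 2009). No exponent above $7/3$ can persist unless rounding errors cause it. We ask whether they can.

Greenbaum (1989) showed that finite precision CG does at least as well as polynomials that are small on tiny intervals around the eigenvalues. The resulting delays were studied by Greenbaum and Strakoš (1992), Notay (1993), and Gergelits and Strakoš (2014). Musco et al. (2018) found spectra with polylogarithmically many points for which such polynomials need degree $\Omega(\kappa^{1/5})$, and they expected the true exponent to be $1/2$. They stressed that this limits Greenbaum's bound and not the algorithm, and they left open whether the algorithm is really slow. Sinha (2026) gives examples with exactly specified rounding, including a two-dimensional lower bound on the precision that CG requires.

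A lower bound for random or adversarial errors would not settle the question for real arithmetic. There the input determines every error, and one fixed matrix must keep producing harmful errors for polynomially many iterations. We construct such a matrix. It is symmetric, but some of its small entries are lost when a row is summed, while their mirror images survive. On certain planes the computed product then acts as multiplication by a non-real number. The CG residual polynomial has only real zeros and cannot annihilate these planes.

Under the assumptions on the arithmetic listed in the abstract, we obtain three results.

- Theorem 1 is a converse to Greenbaum's bound for any prescribed set of separated eigenvalues.
- Theorem 2 shows that CG can need $\Theta(\sqrt\kappa\log(1/\epsilon))$ iterations on a matrix for which exact CG terminates in $O(t\log^2\kappa)$. This answers the question of Musco et al. for the standard CG recurrence.
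- Theorem 3 shows that rounding raises the worst-case exponent of CG for kernel ridge regression to $5/2$.

These are asymptotic worst-case results for CG without preconditioning or reorthogonalization. The matrices are specially constructed and the targets are real numbers. No claim is made about a particular dataset or a fixed format such as double precision.

Section 2 fixes the problem and the arithmetic. Section 3 collects relations that survive rounding. Section 4 constructs the matrix, and section 5 proves the general lower bound. Section 6 chooses a hard spectrum. Section 7 compares CG with SMO, section 8 treats the threshold parameter, and section 9 concludes.

## 2 Problem Formulation

Let $K$ be the $m\times m$ kernel matrix, $C$ the regularization parameter, $\tilde K=K+I/C$, and $y\ne0$ the vector of targets. Without the threshold, the dual problem is

$$\max f(\alpha)=y\cdot\alpha-\tfrac12\,\alpha\cdot\tilde K\alpha . \tag{2.1}$$

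For a positive definite system $A\alpha^\star=y$, define

$$\mathrm{err}(\alpha)=\|\alpha-\alpha^\star\|_A^2\,/\,\|\alpha^\star\|_A^2 .$$

When $A=\tilde K$ this equals $(f^\star-f(\alpha))/f^\star$. The duality gap is at least $f^\star-f$, so the stopping rule $Dgap\le\epsilon f$ of Keerthi and Shevade implies $\mathrm{err}\le\epsilon$.

A *float* is a binary floating point number with a $t$-bit significand and unrestricted exponent. Put $u=2^{-t}$, and let $\mathrm{fl}$ round to the nearest float, with any rule for ties. Then $|\mathrm{fl}(x)-x|\le u|x|$. For a float $X$ and a real $x$ we also have

$$\mathrm{fl}(X+x)=X\quad\text{if }|x|<u|X|/2, \tag{2.2}$$

$$|\mathrm{fl}(X+x)-X|\le 2|x| . \tag{2.3}$$

The first holds because every other float is at distance at least $u|X|$ from $X$. The second holds because $X$ is a candidate for the nearest float.

**CG Method.** Set $\alpha^0=0$ and $r_0=p_0=y$. For $j=0,1,\dots$ compute:

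1. $q_j=Ap_j$ and $a_j=(r_j\cdot r_j)/(p_j\cdot q_j)$;
2. $\alpha^{j+1}=\alpha^j+a_jp_j$ and $r_{j+1}=r_j-a_jq_j$;
3. $\beta_j=(r_{j+1}\cdot r_{j+1})/(r_j\cdot r_j)$ and $p_{j+1}=r_{j+1}+\beta_jp_j$.

The entries of $A$ and $y$ are floats, and every operation is rounded. Each entry of $Ap_j$ is accumulated from left to right. The other inner products may be summed in any order. From now on the symbols above denote computed quantities. We write $n(\epsilon)$ for the first $j$ with $\mathrm{err}(\alpha^j)\le\epsilon$. Scaling $A$ or $y$ by a power of two does not change $n(\epsilon)$.

**Convention.** Let $L$ be a large absolute constant and put

$$H=2^{t/L}.$$

We assume that $t$ exceeds a large absolute constant, so that $H$ is large too. The notation $O^*(x)$ stands for a quantity of norm at most $H^cx$, where $c$ is an absolute constant *independent of $L$*. Only finitely many such constants occur, and $L$ is chosen last. Thus $O^*(u^{1/6})$ is smaller than each fixed power of $1/H$ that we need. We write $X\approx Y$ for $X-Y=O^*(u)$. Plain $O(\cdot)$ hides absolute constants.

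## 3 Local Relations for the CG Method

Define

$$\pi_j=\beta_0\cdots\beta_{j-1},\qquad \pi_0=\psi_0=1,\qquad \psi_{j+1}=1+\beta_j\psi_j .$$

The next lemma consists of known ingredients. Its identities go back to Hestenes and Stiefel (1952), and Strakoš and Tichý (2002) studied local orthogonality under rounding. Inequality (3.3) is a rounded form of a bound of Meurant and Tichý (2019). A rate like the last one also follows from Greenbaum (1989). We include a proof to get the forms that we need.

**Lemma 1.** *Let $A$ be symmetric of order at most $H^3$ with spectrum in $[1/2,2H]$, and let $1/2\le y\cdot A^{-1}y\le2$. Suppose that $1\le n\le H^2$ and $\mathrm{err}(\alpha^j)>1/H$ for all $j<n$. Then:*

*(i) For $j<n$, the numbers $a_j$ and $\pi_j$ are positive, and $a_j^{\pm1}$, $\pi_j^{\pm1}$, $\psi_j$, $p_j$, $r_j$, $r_{j+1}$ are $O^*(1)$.*

*(ii) $y-A\alpha^j\approx r_j$ for $j\le n$.*

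*(iii) $\sum_{j<n-1}a_j\psi_j=O(\log H)$.*

*Moreover, $n(\epsilon)=O(\sqrt{\|A\|}\log(1/\epsilon))$ for $1/H\le\epsilon\le1/2$.*

**Proof.** Put $\rho_i=\|r_i\|^2$ and $E_i=r_i\cdot A^{-1}r_i$. Let $j<n$ and assume inductively that $1/(4H)\le E_i\le3$ for $i\le j$.

Then $\rho_i^{\pm1}=O^*(1)$ for $i\le j$, and $\beta_i=(1+O^*(u))\rho_{i+1}/\rho_i$ for $i<j$. Products of consecutive $\beta_i$ and their reciprocals are therefore $O^*(1)$, and so are $\psi_i$ and $p_i$. We also get the following rule, with constants independent of $j$:

$$\text{if } g_0\approx0 \text{ and } g_{i+1}\approx\beta_i^{\,k}g_i \text{ for a fixed } k\in\{0,1,2\},\text{ then } g_i\approx0 . \tag{3.1}$$

As long as $r_i\cdot p_i\ge\rho_i/2$, we have $\|p_i\|\ge\|r_i\|/2$. Hence $a_i\approx\rho_i/(p_i\cdot Ap_i)$, $a_i^{\pm1}=O^*(1)$, and $r_{i+1}\approx r_i-a_iAp_i$. For $g_i=r_i\cdot p_i-\rho_i$ this gives $r_{i+1}\cdot p_i\approx g_i$ and $g_{i+1}\approx\beta_ig_i$. By (3.1) the proviso never fails, and for $i\le j$,

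$$r_i\cdot p_i\approx\rho_i,\qquad r_{i+1}\cdot p_i\approx0,\qquad E_{i+1}\approx E_i-a_i\rho_i . \tag{3.2}$$

Thus $E_{j+1}\le3$. Summing the errors made in step 2 gives (ii) at $j+1$, so $E_{j+1}\approx E_0\,\mathrm{err}(\alpha^{j+1})$. This is at least $1/(4H)$ if $j+1<n$. The induction is complete, and (i) and (ii) follow.

Put $h_i=r_i\cdot A^{-1}p_i$. By (3.2),

$$\|p_{i+1}\|^2\approx\rho_{i+1}+\beta_i^2\|p_i\|^2,\qquad h_{i+1}\approx E_{i+1}+\beta_i(h_i-a_i\|p_i\|^2).$$

Rule (3.1) gives first $\|p_i\|^2\approx\psi_i\rho_i$ and then $h_i\approx\psi_iE_i$. By Cauchy–Schwarz, $h_i^2\le2E_i\|p_i\|^2$. Hence

$$\psi_iE_i\le3\rho_i\qquad(i<n). \tag{3.3}$$

For $i<n-1$ it follows that $a_i\psi_i\le3a_i\rho_i/E_i\le3\log(E_i/E_{i+1})+O^*(u)$. Summing proves (iii).

For the last claim put $o_i=r_{i+1}\cdot r_i$. Then $o_0\approx0$, and

$$a_i\,p_{i+1}\cdot Ap_i\approx p_{i+1}\cdot(r_i-r_{i+1})\approx o_i,$$

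$$o_{i+1}\approx\rho_{i+1}-a_{i+1}(p_{i+1}-\beta_ip_i)\cdot Ap_{i+1}\approx a_{i+1}\beta_io_i/a_i .$$

Applying (3.1) to $o_i/a_i$ gives $p_{i+1}\cdot Ap_i\approx0$. So $p_i\cdot Ap_i\le r_i\cdot Ar_i+O^*(u)$, and $a_i\ge1/(2\|A\|)$.

If $j+k<n$, then (3.2) yields $\sum_{i=j}^{j+k-1}\rho_i\le3\|A\|E_j$. Also $\psi_l/\rho_l\approx\sum_{i\le l}1/\rho_i$. By (3.3) and Cauchy–Schwarz, $E_{j+k}\le12\|A\|E_j/k^2$. The error therefore halves every $O(\sqrt{\|A\|})$ iterations until it reaches $\epsilon$. ■

## 4 A Symmetric Matrix with Unsymmetric Rounding

We build one diagonal block for a given $\lambda\in[2,H]$. Identify $\mathbb R^2$ with $\mathbb C$, and let $J$ be the rotation by a right angle. Consider the six vectors

$$(5,0),\quad(0,5),\quad(3,4),\quad(4,-3),\quad(4,3),\quad(3,-4).$$

They have length 5 and satisfy $\sum vv^T=75I$. Any two have $|\det(v,v')|\ge7$. For a unit vector $\zeta$ we have $|\det(v,v')|\le5|v\cdot\zeta|+5|v'\cdot\zeta|$. Hence

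$$|v\cdot\zeta|<1/2\ \text{ for at most one of the six vectors.} \tag{4.1}$$

Let $\delta$ be a small absolute constant. Let $S$ be a constant power of 4 with $\delta S$ large, and put $\sigma=1/(2\sqrt S)$. Let $G$ be an even integer with $S\le G\le2H$. Let $V$ be the $6G\times2$ matrix whose rows consist of $G/2$ copies of each of the twelve vectors $\pm v$. Then $V^TV=75G\,I$.

Let $\gamma$ be the number

$$\frac{1}{75G}\Big(\lambda-1-\frac1{4(\lambda-1)}\Big)$$

rounded to $\lceil t/2\rceil$ bits, and put $\ell=75G\gamma$. Let $\lambda'$ be the larger root of $(\lambda'-1-\ell)(\lambda'-1)=1/4$. Then $\lambda'=\lambda(1+O(\sqrt u))$. Put $s=\sigma/(\lambda'-1)$, so that $s\le2\sigma$. Let $\tau$ be the power of two with

$$\delta u\lambda/2<s\tau\le\delta u\lambda .$$

The block is

$$A_\lambda=\begin{pmatrix}I+\gamma VV^T&U^T&\cdots&U^T\\ U&I&&\\ \vdots&&\ddots&\\ U&&&I\end{pmatrix},\qquad U=\sigma I+\tau VJV^T, \tag{4.2}$$

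with $S$ copies of $U$. We call the first $6G$ coordinates *main* and the others *auxiliary*. Entries that carry the factor $\tau$ are *small*, and the other nonzero entries are *ordinary*.

The diagonal of $VJV^T$ is zero, so the two terms of $U$ do not overlap. Every entry of (4.2) needs at most $t/2+O(\log H)$ bits and is therefore a float.

The spectrum is explicit. On vectors $(V\zeta,V\zeta'/\sqrt S,\dots,V\zeta'/\sqrt S)$ the block acts as the Hermitian matrix

$$\begin{pmatrix}1+\ell&\bar g\\ g&1\end{pmatrix},\qquad g=\tfrac12+75G\sqrt S\,\tau\,\mathrm i .$$

This gives one double eigenvalue $\lambda'+O^*(u)$ and one in $(1/2,1)$. On vectors $(x,x',\dots,x')$ with $V^Tx=V^Tx'=0$ the eigenvalues are $1/2$ and $3/2$. On the remaining subspace the block is the identity.

Let $A^0_\lambda$ be the block with its small entries removed, so that $A^0_\lambda\approx A_\lambda$. Its eigenspace for $\lambda'$ is the plane of vectors

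$$\iota(\zeta)=(V\zeta,sV\zeta,\dots,sV\zeta),\qquad\|\iota(\zeta)\|^2=\omega|\zeta|^2,\qquad\omega=75G(1+Ss^2)\le150G .$$

On the orthogonal complement, $A^0_\lambda$ has norm $3/2$. We decompose every vector orthogonally as $p=\iota(\zeta(p))+p^\perp$, with $\zeta(p)\in\mathbb C$.

**Lemma 2.** *Let $p$ be any vector of floats and let $q$ be the computed product $A_\lambda p$. There is a complex number $z$, depending on $p$, such that*

$$\zeta(q)=z\,\zeta(p)+O^*(u\|p^\perp\|),\qquad z\approx\lambda',\qquad \operatorname{Im}z\ge200\,Gu\lambda .$$

**Proof.** Write $\zeta=\zeta(p)$. We always have $q=A^0_\lambda p+O^*(u\|p\|)$. If $\|p^\perp\|\ge\delta s|\zeta|$, then $\|p\|=O^*(\|p^\perp\|)$, and $z=\lambda'+200Gu\lambda\,\mathrm i$ works.

Now let $\|p^\perp\|<\delta s|\zeta|$ and put $z=\zeta(q)/\zeta$. Then $z\approx\lambda'$. All estimates below are homogeneous, so we measure in units in which $|\zeta|=1$. Main entries of $p$ are then at most 6 in absolute value, and auxiliary entries at most $6s$. We have

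$$\omega\operatorname{Im}z=\iota(J\zeta)\cdot(q-A^0_\lambda p). \tag{4.3}$$

We estimate the contribution of each row in terms of

$$\Theta=Ss\tau G^2\ge\delta SG^2u\lambda/2 .$$

*Auxiliary rows.* In exact arithmetic the small entries of these rows contribute

$$Ss\,(VJ\zeta)\cdot\tau VJV^T(V\zeta+p^\perp_{\rm main})=(5625+O(\delta))\,\Theta .$$

Each row has at most $6G+1$ nonzero terms, of total absolute value $O(\sigma)$. Its rounding error is thus $O(Gu\sigma)$. There are $6GS$ such rows, each of weight at most $5s$ in (4.3). Their rounding errors contribute $O(G^2u)=O(\Theta/(\delta S))$.

*Main rows, ordinary terms.* Each main row has at most $6G+S$ ordinary terms, of total absolute value $O(\lambda)$. All its partial sums are $O(\lambda)$. Forming and adding these terms causes an error $O(Gu\lambda)$ per row. The contribution to (4.3) is $O(G^2u\lambda)=O(\Theta/(\delta S))$.

*Main rows, small terms.* Each computed small term has absolute value at most $151s\tau\le151\delta u\lambda$. These terms come after the first $6G$ terms of the row. Consider a row belonging to $\pm v$. When a small term is added, the partial sum is

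$$\pm(1+\ell+k\sigma s)(v\cdot\zeta)+O(\delta\lambda)+O^*(u)$$

for some $0\le k\le S$. Note that $1+\ell\ge\lambda/2$. If $|v\cdot\zeta|\ge1/2$, the partial sum is at least $\lambda/8$ in absolute value. By (2.2), every small term of the row is then lost and contributes nothing to (4.3).

By (4.1), this leaves at most $G$ rows, all belonging to one pair $\pm v$. Cauchy–Schwarz over the six vectors gives

$$\sum_{v'}|v\cdot J^Tv'|\,|v'\cdot\zeta|\le\sqrt{75\cdot25}\,\sqrt{75}=375 .$$

So the small terms of such a row have total absolute value at most $(375+O(\delta))Ss\tau G$. By (2.3), adding them moves the partial sum by at most twice this amount. Each row has weight at most 5 in (4.3). These rows therefore contribute at least $-(3750+O(\delta))\Theta$.

Altogether, for $\delta$ small and $\delta S$ large,

$$\omega\operatorname{Im}z\ge\big(1875-O(\delta)-O(1/(\delta S))\big)\Theta\ge1500\,\Theta .$$

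Hence $\operatorname{Im}z\ge5\delta SGu\lambda\ge200Gu\lambda$. ■

The gain in Lemma 2 is proportional to $G$, while the relative errors of the vector updates in CG are not. This will let the gain dominate them.

## 5 Lower Bound for a Prescribed Spectrum

For a number $\lambda_i$ write $I_i=[\lambda_i(1-u),\lambda_i(1+u)]$.

**Theorem 1.** *Let $d,N\le H$ be positive integers. Let $2\le\lambda_1<\dots<\lambda_d\le H$ have gaps at least $1/H$, and let $w_1,\dots,w_d\ge1/H$ sum to one. There are a symmetric float matrix $A$ of order $O(dN)$ and a vector $y^\circ$ with the following properties.*

*(a) $A$ has at most $2d+3$ distinct eigenvalues. For each $i$ it has a double eigenvalue within relative distance $u^{1/3}$ of $\lambda_i$. The others lie in $[1/2,3/2]$, and the smallest is $1/2$. The diagonal entries are at most $1+\lambda_d/N$.*

*(b) Run CG on any float vector $y$ with $\|y-y^\circ\|\le\sqrt u$; the entrywise truncation of $y^\circ$ is one such vector. If $1/H\le\epsilon<1$ and $n(\epsilon)\le N$, then some polynomial $\varphi$ of degree $n(\epsilon)$, with positive zeros and $\varphi(0)=1$, satisfies*

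$$\sum_i w_i\max_{I_i}\varphi^2\le2\epsilon .$$

**Proof.** Let $G$ be the least even integer with $G\ge\max(N,S)$. Let $A$ and $A^0$ be the direct sums of the blocks $A_{\lambda_i}$ and $A^0_{\lambda_i}$. Part (a) follows from section 4.

In block $i$, let $y^\circ$ be $\iota(\zeta_i)$ with $\zeta_i=(w_i\lambda_i/\omega_i)^{1/2}$. Then $\|y^\circ\|^2\le H$, so truncation moves $y^\circ$ by less than $\sqrt u$. Also $y\cdot A^{-1}y=1+O^*(\sqrt u)$.

Fix any $n$ with $1\le n\le\min(N,n(\epsilon))$. Lemma 1 applies to this $n$.

*Step 1: the vectors stay near the planes.* Let $\perp$ now denote projection onto the complement of all $d$ planes. For some $\xi=O^*(\sqrt u)$ we have $\|r_0^\perp\|\le\xi$ and

$$\|r_{j+1}^\perp\|\le\|r_j^\perp\|+2a_j\|p_j^\perp\|+\xi,\qquad\|p_{j+1}^\perp\|\le\|r_{j+1}^\perp\|+\beta_j\|p_j^\perp\|+\xi .$$

Put $\mu_j=\xi+\max_{l\le j}\|r_l^\perp\|$. Induction gives $\|p_j^\perp\|\le\psi_j\mu_j$ and $\mu_{j+1}\le(1+2a_j\psi_j)\mu_j+\xi$. By Lemma 1(iii),

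$$r_j^\perp,\ p_j^\perp,\ q_j^\perp=O^*(\sqrt u)\qquad(j<n). \tag{5.1}$$

*Step 2: a complex recurrence.* Fix a block and write $\lambda=\lambda_i$. Let $R_j$ and $P_j$ be the values of $\zeta(\cdot)$ on the parts of $r_j$ and $p_j$ in that block.

A rounded vector update is an exact update in which each input entry has been changed by a relative amount at most $3u$. Such a change to a block vector $x$ moves $\zeta(x)$ by at most $3u|\zeta(x)|+3u\|x^\perp\|$. By Lemma 2 and (5.1),

$$R_{j+1}=(1+\varepsilon)R_j-a_j(1+\varepsilon)z_jP_j+O^*(u^{3/2})\qquad(j<n),$$

$$P_{j+1}=(1+\varepsilon)R_{j+1}+\beta_j(1+\varepsilon)P_j+O^*(u^{3/2})\qquad(j<n-1).$$

Each occurrence of $\varepsilon$ is a separate complex number of modulus at most $3u$. Also $z_j\approx\lambda'$ and $\arg z_j\ge100Gu$.

Divide $R_j$ by the product of the factors $1+\varepsilon$ that multiply $R_0,\dots,R_{j-1}$ in the first recurrence. Divide $P_j$ likewise by those that multiply $P_0,\dots,P_{j-1}$ in the second. Mark the results with tildes. Then

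$$\tilde R_j-\tilde R_{j+1}=a_j\tilde z_j\tilde P_j+O^*(u^{3/2}),\qquad\tilde R_j=g_j(\tilde P_j-\beta_{j-1}\tilde P_{j-1})+O^*(u^{3/2}) \tag{5.2}$$

for $0\le j<n$, where $g_0=1$ and $\tilde P_{-1}=0$. Each $g_j$ and each $\tilde z_j/z_j$ is a product of at most $2n$ factors $(1+\varepsilon)^{\pm1}$. Since $n\le G$,

$$|\log g_j|\le8Gu,\qquad\arg\tilde z_j\ge92Gu,\qquad\tilde z_j=\lambda+O^*(\sqrt u). \tag{5.3}$$

*Step 3: matrix form.* Let $B$ be the $n\times n$ lower bidiagonal matrix, indexed from 0, with

$$B_{jj}=a_j^{-1/2},\qquad B_{j+1,j}=-(\beta_j/a_j)^{1/2}.$$

The matrix $T=B^TB$ is the same for all blocks. Its eigenvalues $\theta_1,\dots,\theta_n$ are positive, and $\det T=\prod_ja_j^{-1}$. Put

$$X_j=\tilde P_j\sqrt{a_j/\pi_j},\qquad Y_j=\tilde R_j/\sqrt{\pi_j},\qquad D=\operatorname{diag}(g_j),\qquad Z=\operatorname{diag}(\tilde z_j).$$

Up to $O^*(u^{3/2})$, the equations (5.2) say that $Y=DBX$ and that $B^TY-ZX$ vanishes except in its last entry. With $Q=B^TDB-Z$ and $e_{n-1}$ the last unit vector, they give

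$$QX=\frac{\tilde R_n}{\sqrt{a_{n-1}\pi_{n-1}}}\,e_{n-1}+O^*(u^{3/2}). \tag{5.4}$$

Let $\vartheta=50Gu$. By (5.3), $\operatorname{Im}(e^{-\mathrm i\vartheta}g_j)\le-u$ and $\operatorname{Im}(e^{-\mathrm i\vartheta}\tilde z_j)\ge u\lambda$. Hence, for every complex vector $x$,

$$|x^*Qx|\ge u\,x^*(T+\lambda I)x .$$

In particular $\|Q^{-1}\|\le1/u$. With $W=(T+\lambda I)^{-1/2}$, every singular value of $WQW$ is at least $u$.

By (5.3) again, $WQW$ is within $u^{1/3}$ in norm of $(T-\lambda I)(T+\lambda I)^{-1}$. Weyl's inequality for singular values now gives

$$\frac{|\det Q|}{\det T}\ge\prod_{j=1}^n\Phi_i(\theta_j),\qquad\Phi_i(\theta)=\Big(1+\frac{\lambda_i}{\theta}\Big)\max\Big\{u,\ \frac{|\theta-\lambda_i|}{\theta+\lambda_i}-u^{1/3}\Big\}. \tag{5.5}$$

The matrix $Q$ is tridiagonal, with $Q_{j,j+1}=-g_{j+1}\sqrt{\beta_j/(a_ja_{j+1})}$. By Cramer's rule,

$$|(Q^{-1})_{0,n-1}|=\frac{\prod_j|Q_{j,j+1}|}{|\det Q|}=(1+O^*(u))\sqrt{a_0a_{n-1}\pi_{n-1}}\ \frac{\det T}{|\det Q|}.$$

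Solving (5.4) for $X_0=\sqrt{a_0}\,R_0$ yields

$$|R_0|\le(1+O^*(u))\,|R_n|\,\frac{\det T}{|\det Q|}+O^*(\sqrt u).$$

Since $1/|R_0|=O^*(1)$, we conclude that

$$|R_n/R_0|\ge(1-O^*(\sqrt u))\prod_j\Phi_i(\theta_j). \tag{5.6}$$

*Step 4: the polynomial.* Put $\chi=u^{1/6}$. If $|\theta_j-\lambda_i|\le\chi(\theta_j+\lambda_i)$ for some $i$, set $\hat\theta_j=\lambda_i$. The gap condition makes this $i$ unique. Otherwise set $\hat\theta_j=\theta_j$. Define

$$\varphi(x)=\prod_j(1-x/\hat\theta_j).$$

Let $x\in I_i$. If $\hat\theta_j=\lambda_i$, then $|1-x/\hat\theta_j|\le u\le\Phi_i(\theta_j)$. Otherwise

$$\Phi_i(\theta_j)\ge(1-\chi)\,|1-\lambda_i/\theta_j|\qquad\text{and}\qquad|1-x/\hat\theta_j|\le(1+O^*(\chi))\,|1-\lambda_i/\theta_j| .$$

For an unmoved zero, the second inequality holds because $|x-\lambda_i|\le(u/\chi)|\theta_j-\lambda_i|$. For a zero moved to another $\lambda_{i'}$, it follows from the gap condition.

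Multiplying over $j$ and using (5.6) gives $\max_{I_i}|\varphi|\le(1+O^*(\chi))|R_n/R_0|$ in block $i$. Also $\omega_i|R_0|^2/\lambda_i'=w_i(1+O^*(\sqrt u))$. Writing $R_n^{(i)}$ for the value in block $i$, we obtain

$$\sum_i\frac{\omega_i|R_n^{(i)}|^2}{\lambda_i'}\ge(1-O^*(\chi))\sum_iw_i\max_{I_i}\varphi^2 . \tag{5.7}$$

The left side is at most $r_n\cdot(A^0)^{-1}r_n$. By Lemma 1(ii) this equals $\mathrm{err}(\alpha^n)+O^*(\sqrt u)$. Taking $n=n(\epsilon)$ proves (b). ■

Note that $y$ may be perturbed by far more than a rounding error. The delay does not depend on a coincidence in its last bits.

## 6 Choice of the Spectrum

We now find points on whose intervals no polynomial improves on the order of the Chebyshev rate. Averaging $\log|\varphi|$ against a power weight, one zero at a time, is the method of Musco et al. (2018). We use a finer grid and a mixture of two powers, which gives the exponent $1/2$ with no loss.

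**Lemma 3.** *Let $e^4\le\kappa\le\sqrt H$. There are $d=O(t\log^2\kappa)$ points $\lambda_i\in[2,\kappa]$ and weights $w_i$, satisfying the hypotheses of Theorem 1 and with $\lambda_d\ge\kappa/2$, such that*

$$\sum_iw_i\max_{I_i}\varphi^2\ge\exp\big(-O(n/\sqrt\kappa)\big)$$

*for every polynomial $\varphi$ of degree $n$ with positive zeros and $\varphi(0)=1$.*

**Proof.** Choose $h$ between $c/(2t\log\kappa)$ and $c/(t\log\kappa)$, for a small constant $c$, such that $2e^{dh}=\kappa$ for an integer $d$. For large $t$ we have $2u\le h$. Put $\lambda_i=2e^{(i-1)h}$ and $J_i=[\lambda_i,\lambda_ie^h]$.

Let $s_0=1/2-1/\log\kappa$. For an exponent $s\in[1/4,s_0]$ and $\theta>0$ define

$$\mu_s(i)=\int_{J_i}x^{-1-s}\,dx,\qquad F_s(\theta)=\sum_i\mu_s(i)f_i(\theta),$$

where $f_i(\theta)$ is the mean of $\log|1-x/\theta|$ over $I_i$. If $\theta\le1/2$, every $f_i(\theta)$ is nonnegative. Now let $\theta>1/2$.

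*The integral.* The function $g(a)=\int_a^\infty\log|1-x|\,x^{-1-s}dx$ increases on $[0,2]$ and decreases afterwards. We have the classical value $g(0)=(\pi/s)\cot\pi s\ge1/2-s$, and $g(4)\ge4^{-s}(\log3)/s\ge1$. Therefore

$$\int_2^\infty\log|1-x/\theta|\,x^{-1-s}dx=\theta^{-s}g(2/\theta)\ge(\tfrac12-s)\,\theta^{-s}.$$

Since $\log|1-x/\theta|\le\log^+(x/\theta)$, the part of this integral beyond $\kappa$ is at most $\kappa^{-s}(4\log^+(\kappa/\theta)+16)$.

*Discretization.* Put $\xi_i=\log(\lambda_i/\theta)$, so that $\mu_s(i)\le h\theta^{-s}e^{-s\xi_i}$. At most seven cells have $|\xi_i|\le3h$. On them the integrand is nonpositive, and

$$f_i(\theta)\ge\log\big(u\lambda_i/(e\theta)\big)\ge-O(t).$$

Replacing their integrals by $\mu_s(i)f_i(\theta)$ loses $O(ht\,\theta^{-s})$.

For every other cell, $I_i$ and $J_i$ lie within $h$ of $\xi_i$ in the variable $\xi=\log(x/\theta)$. There the derivative of $\log|1-e^\xi|$ is $O(\min(1,e^{\xi_i})(1+1/|\xi_i|))$. The total loss on these cells is

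$$O(h\theta^{-s})\sum_{|\xi_i|>3h}h\,e^{-s\xi_i}\min(1,e^{\xi_i})\Big(1+\frac1{|\xi_i|}\Big)=O\big(h\log(1/h)\,\theta^{-s}\big)=O(ht\,\theta^{-s}).$$

Since $1/2-s\ge1/\log\kappa$, a small enough $c$ gives

$$F_s(\theta)\ge\tfrac12(\tfrac12-s)\,\theta^{-s}-O(\kappa^{-s})\big(1+\log^+(\kappa/\theta)\big).$$

*The weights.* Note that $\kappa^{-s_0}=e/\sqrt\kappa$. With $X=\kappa/\theta$,

$$F_{s_0}(\theta)+\kappa^{-1/4}F_{1/4}(\theta)\ge\kappa^{-1/2}\big(X^{1/4}/8-O(1+\log^+X)\big)\ge-O(\kappa^{-1/2}).$$

Let $w_i$ be proportional to $\mu_{s_0}(i)+\kappa^{-1/4}\mu_{1/4}(i)$. The normalizing sum lies between two positive constants. Hence $w_i=\Omega(h/\sqrt\kappa)$, and the hypotheses of Theorem 1 hold for large $t$.

We have shown that $\sum_iw_if_i(\theta)\ge-O(\kappa^{-1/2})$ for all $\theta>0$. Sum this over the zeros of $\varphi$ and apply the weighted arithmetic–geometric mean inequality. ■

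With these points and weights, Theorem 1 gives

$$n(\epsilon)\ge\min\{N,\ c\sqrt\kappa\log(1/\epsilon)\}\qquad(1/H\le\epsilon\le1/4) \tag{6.1}$$

for an absolute constant $c>0$. Take $N=\lceil\sqrt\kappa\log H\rceil$ and use Lemma 1 for the upper bound. This proves the following.

**Theorem 2.** *Let $\kappa\ge e^4$, and let $t\ge2L\log_2\kappa$ be sufficiently large. There is a positive definite system of floats with condition number $\Theta(\kappa)$ and $O(t\log^2\kappa)$ distinct eigenvalues on which the CG method of section 2 has*

$$n(\epsilon)=\Theta\big(\sqrt\kappa\,\log(1/\epsilon)\big)\qquad\text{for all }2^{-t/L}\le\epsilon\le1/4 .$$

When $t=\Theta(\log\kappa)$, exact CG solves this system in $O(\log^3\kappa)$ iterations.

## 7 Scaling of the CG and SMO Algorithms

In this section $C$ is a power of two, $\tilde K$ is a float matrix, and

$$2\le C\le m,\qquad t\ge4L\log_2m,\qquad 1/m\le\epsilon\le1/4,\qquad M=\frac{m}{t\log^2m}. \tag{7.1}$$

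**Theorem 3.** *Assume (7.1), with $M$ above a sufficiently large constant. There is a problem (2.1) with $m$ examples, a positive semidefinite kernel matrix with $K_{ii}\le1$, and targets in $[-1,1]$, on which the CG method of section 2, applied to $\tilde K\alpha=y$, has*

$$n(\epsilon)=\Omega\big(\min\{M,\ \sqrt{MC}\,\log(1/\epsilon)\}\big).$$

**Proof.** Take $N=\lfloor c'M\rfloor$ for a small constant $c'$, and put $\kappa=NC/4$. Then $e^4\le\kappa\le m^2\le\sqrt H$.

The matrix $A$ given by Theorem 1 and Lemma 3 has order $O(Nt\log^2m)$, which is at most $m$ for small $c'$. Pad it to order $m$ with an identity block and zero targets. The new coordinates remain zero throughout the computation.

Put $K=(2A-I)/C$. This matrix is positive semidefinite, and $K_{ii}\le(1+C/2)/C\le1$. It is therefore the linear kernel matrix of $m$ points in the unit ball. Since $\tilde K=(2/C)A$, the bound (6.1) applies. Finally, scale $y$ by a power of two so that its entries lie in $[-1,1]$. ■

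We compare this with upper bounds, all obtained by known methods. One of them uses Greenbaum's theorem in the form stated by Musco et al. (2018, Theorem 2). That result says the following. With a sufficiently large constant times $\log(mn\|A\|/\min(\eta,\lambda_{\min}))$ bits, $n$ iterations of CG give

$$\|\alpha^n-A^{-1}y\|\le2\operatorname{cond}(A)\,\|y\|\min_{\deg P<n}\ \max_{\operatorname{dist}(x,\,\operatorname{spec}A)\le\eta}|P(x)-1/x| . \tag{7.2}$$

Our lower bounds do not use (7.2).

By SMO we mean the algorithm of Keerthi and Shevade (2003, section 8) for (2.1). It caches $F=\tilde K\alpha-y$, selects the index with the largest $F_i^2/\tilde K_{ii}$, and optimizes that coordinate.

**Proposition 1.** *Assume (7.1), and let $K$ be positive semidefinite with $K_{ii}\le1$. Starting from zero, $\mathrm{err}\le\epsilon$ is reached by:*

*(a) exact CG in $O((mC)^{1/3}\log(1/\epsilon))$ iterations;*

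*(b) $t$-bit CG in $O(\sqrt{mC/t}\,\log^{3/2}m+t)$ iterations;*

*(c) $t$-bit SMO in $O(mC\log(1/\epsilon))$ steps.*

**Proof.** Put $A=I+CK$ and $\Lambda=mC$. For an integer $d\ge1$, at most $d$ eigenvalues of $A$ exceed $1+\Lambda/d$. Call them outliers. Let $\varphi_0$ be the Chebyshev residual polynomial of degree $n_0$ for $[1/2,\,2+\Lambda/d]$, and put

$$\varphi(x)=\varphi_0(x)\prod_{\text{outliers}}(1-x/\lambda_i)^k .$$

Within distance $1/2$ of the other eigenvalues, $|\varphi|\le|\varphi_0|$.

For (a), take $k=1$, $d=\lceil\Lambda^{1/3}\rceil$ and $n_0=O(\Lambda^{1/3}\log(1/\epsilon))$. This is the argument of Spielman and Woo (2009).

For (b), take $\eta=2^{-c_1t}$, with $c_1$ small enough for (7.2). Take $d=\lfloor c_2t/\log m\rfloor$ with $c_2\ll c_1$; this is at least 1 since $L$ is large. Choose $n_0=O(\sqrt{1+\Lambda/d}\,\log m)$ so that $|\varphi_0|\le m^{-10}$ on its interval, and let $k=\lceil n_0/d\rceil$. Within $\eta$ of an outlier,

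$$|\varphi|\le\big((2\Lambda+4)^{2d}\,\eta\big)^k\le m^{-10}.$$

The degree of $\varphi$ is at most $2n_0+d$. Apply (7.2) with $P=(1-\varphi)/x$ and $\operatorname{cond}(A)\le2m^2$.

For (c), scale $y$ so that $1\le\|y\|\le2$, and put $\Delta=f^\star-f$. During the first $H$ steps, and as long as $\Delta\le2f^\star$, all vectors are $O^*(1)$ and the cache is within $O^*(u)$ of the true $F$. The usual Gauss–Southwell estimate (see Nutini et al., 2015) shows that a step increases $f$ by at least

$$\max_i\frac{F_i^2}{2\tilde K_{ii}}-O^*(u)\ge\frac{\|F\|^2}{4m}-O^*(u)\ge\frac{\Delta}{2mC}-O^*(u).$$

Since $f^\star\ge1/(2m+2)$, the last term is negligible while $\Delta>\epsilon f^\star$. ■

When the kernel matrix is not stored, a CG iteration costs $\Theta(m^2)$ kernel evaluations and an SMO step costs $\Theta(m)$. Fix $C$ and $\epsilon$, and let $t$ be polylogarithmic in $m$, subject to (7.1). The worst-case costs are then as follows.

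| Method | Arithmetic | Kernel evaluations |
|---|---|---|
| SMO | round to nearest | $O(m^2)$ |
| CG | exact | $O(m^{7/3})$ |
| CG | round to nearest | $m^{5/2}$, up to logarithmic factors in both directions |

Extra precision helps slowly. Suppose that $C\le M$ and $t\le(mC)^{1/3}$. Theorem 3 and Proposition 1(b) show that the worst-case number of CG iterations is $\sqrt{mC/t}$, up to powers of $\log m$. For fixed $C$, recovering the exact arithmetic bound therefore takes $m^{1/3}$ bits per number, up to logarithmic factors.

## 8 Problem with the Threshold $b$

With a threshold, the dual has the constraint $\sum_i\alpha_i=0$. The method of Suykens et al. (1999) solves $\tilde K\eta=e$ and $\tilde K\nu=y$ by CG, where $e$ is the vector of ones, and returns $\nu+b\eta$. Theorem 3 holds for this method too, even if $\eta$ is supplied exactly and $\nu+b\eta$ is formed exactly with any $b$.

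To see this, let $y$ be the entrywise truncation of $y^\circ$ toward zero. Consider the vectors that are constant on the main part of each block, on its auxiliary part, and on the padding. The rows of $V$ come in opposite pairs. So this subspace is invariant under $A$, and it is orthogonal to $y$ and to all the planes.

The subspace contains $e$ and hence $\eta$. Thus $\eta\cdot y=0$, the optimal threshold is zero, and the two dual problems have the same solution.

Adding $b\eta$ changes the residual by a multiple of $e$, which has no component in the planes. For $n\le\min(N,n(\epsilon))$, the left side of (5.7) is therefore still a lower bound on the error, up to the same negligible terms. The bound (6.1) follows as before.

## 9 Conclusion

We have shown that the errors of ordinary round-to-nearest arithmetic can remove the whole benefit that CG derives from having few distinct eigenvalues. The cause is the one-sided loss of small terms in a row sum, which can be made to act in the same direction at every iteration. For kernel ridge regression at polylogarithmic precision, it raises the worst-case exponent of CG from at most $7/3$ to $5/2$, while SMO stays quadratic.

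The construction needs left-to-right row sums and real targets. It remains open whether the same bounds hold with compensated summation, or for Gaussian kernels with labels $\pm1$.
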